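\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\smax}{\operatorname{smax}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\uE}{\mathscr{E}}
\newcommand{\uS}{\mathscr{S}}
\newcommand{\uT}{\mathscr{T}}
\newcommand{\uM}{\mathscr{M}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{One Escape Direction Is as Hard as Many}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
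For functions with Lipschitz gradient and Hessian, accelerated gradient descent (AGD) with
suitable safeguards reaches an $\epsilon$-stationary point in $\tilde O(\epsilon^{-7/4})$ steps.
This exponent was recently proved optimal, while for convex functions the optimal exponent is
$1$. We ask how much nonconvexity it takes to create this gap, and show that a single negative
eigenvalue is enough. Every randomized first-order algorithm needs $\Omega(\epsilon^{-7/4})$
queries on functions whose Hessian has at most one negative eigenvalue at every point. On the
same class, algorithms that see all derivatives need $\Omega(\epsilon^{-3/2})$ queries. For small
$\epsilon$, both bounds are tight up to absolute constants. We also show that the first bound
fails for quasiconvex functions, the best-known subclass. There a restarted AGD finds a
second-order stationary point with $O(\epsilon^{-3/2})$ first-order queries in any dimension,
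matching the general guarantee of the cubic-regularized Newton method. The lower bounds rest on a
recursive smoothed maximum whose arguments are never nonconvex at the same level. The upper bound
rests on an inequality by which one direction of large positive curvature makes a quasiconvex
function nearly convex.
\end{abstract}

\section{Introduction}

The cost of finding a point with $\norm{\grad f(x)}\le\epsilon$ depends strongly on convexity.
When the gradient is Lipschitz and the initial function gap is bounded, a convex problem takes
about $1/\epsilon$ gradient evaluations \citep{cdhs2}, and a nonconvex one takes $1/\epsilon^2$
\citep{cdhs1}. A Lipschitz Hessian narrows the difference. Under this assumption, \citet{jnj}
showed that Nesterov's accelerated gradient descent (AGD), with random perturbations and a
negative-curvature step, reaches even a second-order stationary point in
$\tilde O(\epsilon^{-7/4})$ iterations. They asked whether $7/4$ is optimal. This was confirmed for
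deterministic algorithms by \citet{zhou26}, and for randomized ones by \citet{zhang26} and
\citet{zss26}.

These lower bounds allow the Hessian any number of negative eigenvalues. The situation that
motivates \citet{jnj} is more special: the dimension is large, and only a few directions lead
away from a saddle point. Their analysis also separates the strongly convex eigenspace from its
complement, and their algorithm exploits one direction of negative curvature at a time. It is
natural to hope that the rate improves when such directions are rare. The usual hard functions do
not settle this. They are long sums of local nonconvex terms, and such a sum can curve downward in
many places along the chain at once. This raises the question studied here:
\textbf{Can the rate $\epsilon^{-7/4}$ be improved when there is never more than one direction of
negative curvature?}

We say that $f$ has \emph{index at most one} if $\hess f(x)$ has at most one negative eigenvalue for
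every $x$. Our answer has two parts.
\begin{itemize}
\item \textbf{Index one gives no improvement.} Randomized first-order algorithms need
$\Omega(\epsilon^{-7/4})$ queries on this class (Theorem~\ref{thm:first}), and algorithms with
access to all derivatives need $\Omega(\epsilon^{-3/2})$ (Theorem~\ref{thm:all}). Thus the whole
gap between the convex and the nonconvex rate appears with the first negative eigenvalue.
\item \textbf{Convex sublevel sets do give an improvement.} Quasiconvex functions have index at most
one. For them, AGD without friction and with restarts needs only $O(\epsilon^{-3/2})$ first-order
queries (Theorem~\ref{thm:quasi}). The leading term does not depend on the Lipschitz constant of the
gradient.
\end{itemize}
As far as we know, the best previous bounds for either class were those inherited from convex
functions and from general functions.

\subsection{Related Work}

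Table~\ref{tab:main} places the results among known ones. In this section all parameters other than
$\epsilon$ are treated as constants.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
\toprule
\textbf{Oracle} & \textbf{Class} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
First-order & Convex & $\tilde O(\epsilon^{-1})$ \citep{cdhs2} & $\Omega(\epsilon^{-1})$ \citep{cdhs2}\\
& Quasiconvex & $O(\epsilon^{-3/2})$ \textbf{[Theorem~\ref{thm:quasi}]} & as for convex\\
& Index $\le1$ & as for general & $\Omega(\epsilon^{-7/4})$ \textbf{[Theorem~\ref{thm:first}]}\\
& General & $O(\epsilon^{-7/4})$ \citep{lilin} & $\Omega(\epsilon^{-7/4})$ \citep{zhou26}\\
\midrule
All derivatives & Index $\le1$ & as for general & $\Omega(\epsilon^{-3/2})$ \textbf{[Theorem~\ref{thm:all}]}\\
& General & $O(\epsilon^{-3/2})$ \citep{np06} & $\Omega(\epsilon^{-3/2})$ \citep{cdhs1}\\
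\bottomrule
\end{tabular}
\caption{Dimension-free query complexity of reaching $\norm{\grad f}\le\epsilon$ when the gradient
and the Hessian are Lipschitz.}
\label{tab:main}
\end{table}

\textbf{Upper bounds:} The rate $\tilde O(\epsilon^{-7/4})$ was obtained by \citet{agarwal},
\citet{cdhs18,guilty} and \citet{jnj}. \citet{lilin} removed the logarithms for first-order
stationarity by restarting AGD. With Hessians, cubic regularization takes $O(\epsilon^{-3/2})$ steps
\citep{np06}.

\textbf{Lower bounds:} \citet{cdhs1,cdhs2} developed the zero-chain method for stationary points.
They proved the bound $\epsilon^{-3/2}$ for all-derivative oracles and, by inserting quadratic
blocks into the chain, the bound $\epsilon^{-12/7}$ for deterministic first-order methods. The block
construction that reaches $7/4$ is due to \citet{zhou26}. We use the same general plan of slowing a
chain with quadratic blocks, and claim no novelty for that step. Our contribution is the chain
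itself. Maxima of shifted coordinates, and their smoothings, are classical in convex lower bounds
\citep{ny83,gn15}. A result in a similar spirit for global optimization is that quadratic programming
over a polytope is NP-hard with one negative eigenvalue \citep{pv91}.

\textbf{Generalized convexity:} Normalized gradient methods minimize quasiconvex functions at
unaccelerated rates \citep{hls15}. Acceleration is known under quasar-convexity \citep{hss20}, a
quantitative condition that quasiconvexity does not imply. The closest precedent for our structural
inequality is the work of \citet{dk82}, who showed that if a separable sum is quasiconvex, then the
curvature of one summand limits the nonconvexity of the others. We need a local, quantitative
statement without separability.

\subsection{Main Techniques}

\textbf{Separating nonconvexity by level:} The Hessian of a smoothed maximum of two functions is a
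convex combination of their Hessians plus a positive semidefinite term. Both weights are positive
only where the two values are close. Hence, if each function has index one and they are nonconvex
in well-separated ranges of \emph{values}, the smoothed maximum still has index one. This lets us
join two hard functions into one that is twice as long.

\textbf{Steepening the finished half:} The maximum of two functions of separate variables can have
a gradient that is smaller than theirs by a factor $\sqrt2$. Over all doublings this would lose a
factor $\sqrt n$ on a chain with $n$ stages. We avoid the loss by attaching a steep ramp to the end
of the first half. Its slope $M$ must be well above $\sqrt n$. A Lipschitz Hessian then requires
smoothing over a range of values of size $M^{3/2}$, and this must be well below the height $n$ of
the chain. There is room for both, since $n^{1/2}\ll n^{2/3}$. All losses form convergent series.

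\textbf{Stiffness forces convexity:} Suppose that a quasiconvex function curves upward strongly along
a direction $e$. Moving a point along $\pm e$ raises its value in a controlled way. So two points of
different heights can be moved to a common level set, where quasiconvexity applies. Averaging over
the two signs gives the gradient inequality of a convex function, with a small error. The Hamiltonian
of \citet{jnj} is then almost nonincreasing even without friction, and momentum can be kept much
longer than in the general case.

\section{Preliminaries}

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a linear map or
derivative tensor. Inequalities between vectors, or between a vector and a scalar, are
coordinatewise. We put $s_+=\max\{s,0\}$. The symbols $O,\Omega,\Theta$ hide only absolute constants
from here on, and $\tilde O$ also hides logarithms.

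\subsection{Nonconvex Setting}

\begin{definition}
$\F(\ell,\rho,\Delta)$ is the class of twice differentiable $f:\R^d\to\R$, in any dimension, such that
$\grad f$ is $\ell$-Lipschitz, $\hess f$ is $\rho$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{definition}

\begin{definition}
A point $x$ is \textbf{$\epsilon$-first-order stationary} if $\norm{\grad f(x)}\le\epsilon$. It is
\textbf{$\epsilon$-second-order stationary} if in addition $\hess f(x)\succeq-\sqrt{\rho\epsilon}\,I$.
\end{definition}

All bounds are expressed through two dimensionless quantities,
\[
\kappa=\frac{\ell}{\sqrt{\rho\epsilon}},\qquad N=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}.
\]
The bound of \citet{jnj} is $\tilde O(\sqrt\kappa N)$, and that of cubic regularization is $O(N)$.

A \emph{first-order algorithm} receives $(f(x),\grad f(x))$ at each query $x$. Each query is an
arbitrary measurable function of the earlier answers and of a random seed. The output counts as a
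query.

\subsection{Index One and Quasiconvexity}

\begin{definition}
The \textbf{index} of a symmetric matrix is the number of its negative eigenvalues, with
multiplicity. A function has \textbf{index at most one} if its Hessian does at every point.
\end{definition}

The index of $A$ does not increase if we multiply $A$ by a nonnegative number, add a positive
semidefinite matrix to it, or replace it by $B^\top AB$.

\begin{definition}
A function is \textbf{quasiconvex} if all its sublevel sets are convex.
\end{definition}

Differentiating along a segment shows that a differentiable quasiconvex function satisfies
\begin{equation}\label{eq:qc}
f(x)\le f(y)\quad\Longrightarrow\quad\ip{\grad f(y)}{x-y}\le0 .
\end{equation}
Quasiconvex functions in $\F(\ell,\rho,\Delta)$ have index at most one, and their
$(\epsilon/2)$-first-order stationary points are $\epsilon$-second-order stationary. Both facts follow
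from Lemma~\ref{lem:curv}.

\section{Main Results}

Our main theorem shows that the rate of \citet{jnj} cannot be improved at index one, apart from
logarithms.

\begin{theorem}\label{thm:first}
There is an absolute constant $c_0>0$ with the following property. Let $\ell,\rho,\Delta>0$,
$\delta\in(0,1)$, and
\begin{equation}\label{eq:regime}
0<\epsilon\le c_0\min\left\{\rho^{1/3}\Delta^{2/3},\ \frac{\ell^8}{\rho^5\Delta^2}\right\}.
\end{equation}
Then there are a dimension $d\le\mathrm{poly}(N,\kappa,1/\delta)$ and a distribution over functions
$f\in\F(\ell,\rho,\Delta)$ on $\R^d$, all of index at most one, such that every randomized first-order
algorithm making at most
\[
c_0\sqrt\kappa\,N=c_0\,\frac{\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}
\]
queries finds an $\epsilon$-first-order stationary point with probability at most $\delta$.
\end{theorem}

Condition~\eqref{eq:regime} holds for every fixed $\ell,\rho,\Delta$ once $\epsilon$ is small. The
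theorem applies a fortiori to second-order stationarity. The same chain shows that cubic
regularization is optimal at index one.

\begin{theorem}\label{thm:all}
Theorem~\ref{thm:first} remains true for algorithms that receive the value and all derivatives of $f$
at each query, if the number of queries is at most $c_0N=c_0\Delta\sqrt\rho/\epsilon^{3/2}$.
\end{theorem}

We now turn to quasiconvex functions. Algorithm~\ref{alg} guesses the local curvature $L$ and runs one
\emph{epoch} of AGD without friction. It restarts as soon as the function has dropped by an amount
proportional to $L$, and in that case we say that the epoch \emph{succeeds}. If no guess succeeds, it
finishes with gradient descent. Frictionless dynamics with resets have been used before in convex
optimization \citep{tpl19}.

\begin{algorithm}[t]
\caption{Restarted Frictionless AGD $(\epsilon,\ell,\rho)$}\label{alg}
\begin{algorithmic}[1]
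\State $x\leftarrow0$
\State \textbf{if} $\norm{\grad f(x)}\le\epsilon$ \textbf{then return} $x$ \label{line:top}
\For{$j=0,1,\dots,\lceil\log_2\kappa\rceil$}
\State $L\leftarrow2^j\sqrt{\rho\epsilon}$; set $\eta,\uE,\uT$ by \eqref{eq:param}; $x_0\leftarrow x$; $v_0\leftarrow0$
\For{$t=0,\dots,\uT-1$}
\State $y_t\leftarrow x_t+v_t$; \quad $x_{t+1}\leftarrow y_t-\eta\grad f(y_t)$; \quad $v_{t+1}\leftarrow x_{t+1}-x_t$
\State \textbf{if} $f(x_{t+1})\le f(x_0)-\uE$ \textbf{then} $x\leftarrow x_{t+1}$ and go to line~\ref{line:top}
\EndFor
\EndFor
\State \textbf{while} $\norm{\grad f(x)}>\epsilon$ \textbf{do} $x\leftarrow x-\grad f(x)/\ell$ \label{line:gd}
\State \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Choice of parameters:} With $c=10^{-11}$, which we have not tried to optimize, set
\begin{equation}\label{eq:param}
\eta=\frac1{4L},\qquad \uS=\frac{cL}\rho,\qquad \uE=\frac{\epsilon\uS}{400},\qquad
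\uM=\sqrt{\frac{\uE}{L}},\qquad \uT=\left\lceil\frac{\uS}{\uM}\right\rceil .
\end{equation}
The last four are the units of distance, energy, momentum and time in an epoch.

\begin{theorem}\label{thm:quasi}
Let $f\in\F(\ell,\rho,\Delta)$ be quasiconvex and let $0<\epsilon\le\ell^2/\rho$. Algorithm~\ref{alg}
returns an $\epsilon$-first-order stationary point after
\[
O\left(\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}+\frac{\ell^2}{\rho\epsilon}\right)
\]
first-order queries. When run with $\epsilon/2$, it returns an $\epsilon$-second-order stationary point.
\end{theorem}

We do not claim that $3/2$ is the optimal exponent for quasiconvex functions. Theorem~\ref{thm:quasi}
shows that the optimal exponent is strictly smaller than for index one.

\section{Overview of Analysis}

Section~\ref{sec:chain} builds a chain of index one with $n=\Theta(N)$ stages. Section~\ref{sec:links}
makes each stage cost $m=\Theta(\sqrt\kappa)$ gradient queries. Section~\ref{sec:quasi} gives the two
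lemmas behind Theorem~\ref{thm:quasi}. All proofs are in the appendices.

\subsection{A Chain of Index One}\label{sec:chain}

Let $\sigma$ be the convolution of $s_+$ with a fixed even $C^\infty$ probability density supported in
$[-1,1]$, and let $\sigma_w(s)=w\sigma(s/w)$. Then $\sigma_w$ is convex, $0\le\sigma_w'\le1$, and
$\sigma_w(s)\ge s_+$, with equality for $|s|\ge w$. Define
\[
\smax_w(A,B)=B+\sigma_w(A-B).
\]
This is nondecreasing in both arguments and at least $\max\{A,B\}$, with equality if $|A-B|\ge w$.
For functions $A$ and $B$, put $\omega=\sigma_w'(A-B)\in[0,1]$. Then
\begin{equation}\label{eq:smax}
\grad\smax_w(A,B)=\omega\grad A+(1-\omega)\grad B,\qquad
\hess\smax_w(A,B)\succeq\omega\hess A+(1-\omega)\hess B .
\end{equation}
Call an argument \emph{active} if its weight is positive. An active argument is strictly greater than
the other argument minus $w$. By monotonicity, it is therefore at least $\smax_w(A,B)-w$.

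We define functions $G_k$ on $\R^{2^{k+1}}$ recursively. The coordinates come in pairs, and we call
$x_{2i-1}$ the \emph{input} and $x_{2i}$ the \emph{output} of stage $i$. The slopes, widths and heights are
\[
M_k=1.5^k,\qquad w_k=1.9^k,\qquad V_0=8,\qquad V_{k+1}=2V_k+7w_k .
\]
The chain $G_k$ is regarded as finished on the orthant $\{x\ge a^{(k)}\}$, where
\[
a^{(0)}=(5,3),\qquad a^{(k+1)}=\Big(a^{(k)}+\tfrac{V_k+2w_k}{M_k}\mathbf 1,\ a^{(k)}\Big).
\]
Depth inside this orthant is measured by $z_k$ and by its smooth concave version $\Lambda_k$:
\[
z_k(x)=M_k\min_j\big(x_j-a^{(k)}_j\big),\qquad
\Lambda_k(x)=-\frac{w_k}{k+1}\log\sum_j\exp\Big(-\frac{(k+1)M_k\,(x_j-a^{(k)}_j)}{w_k}\Big).
\]
The recursion is
\begin{align}
G_0(x_1,x_2)&=\smax_1\big(5-x_1,\ 1-\sigma(x_2-2)\big),\nonumber\\
H_k(x)&=\sigma_{w_k}\big(G_k(x)+4w_k\big)-\sigma_{w_k}\big(\Lambda_k(x)-w_k\big)+V_k+2w_k,\label{eq:H}\\
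G_{k+1}(x,y)&=\smax_{w_k}\big(H_k(x),\ G_k(y)\big).\nonumber
\end{align}
Thus $H_k$ is a raised copy of $G_k$ that turns into a steep ramp once $G_k$ is finished. The function
$H_k$ is nonconvex only at values of at least $V_k+w_k$, and $G_k$ only at values of at most $V_k$.
Finally, for $n=2^k$, we add a floor and a penalty for negative coordinates:
\[
P(x)=\sigma_{w_k}\big(G_k(x)+w_k\big)+\sum_{j=1}^{2n}\sigma(-x_j-2).
\]

\begin{lemma}[Index-one chain]\label{lem:chain}
The function $P:\R^{2n}\to[0,\infty)$ is $C^\infty$ and nonincreasing in every coordinate. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $P$ has index at most one.
\item $P(0)=O(n)$. At every $x$ we have $\norm{\grad P}\le4n$, $\norm{\hess P}=O(n^{1/4})$,
$\norm{\grad^3P}=O(1)$, and $\ip{\grad P(x)}{x}\ge-O(n^2)$.
\item If $1\le i\le n$ and $|x_j|<1$ for all $j\ge2i$, then $P(x)=P(x_1,\dots,x_{2i-1},0,\dots,0)$.
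\item If $|x_{2n}|<1$ and $|x_{2i-1}-x_{2i}|\le1$ for all $i$, then $\norm{\grad P(x)}\ge1/5$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bound Framework}\label{sec:links}

By (iii), the gradient of $P$ does not point to an output that has not yet been found. We connect each
input to its output by a convex quadratic, which cannot raise the index and does not affect the third
derivative. The connection is described by linear maps $B:\R^d\to\R^{2n}$ and $Q:\R^d\to\R^d$, chosen in
one of two ways.

\textbf{Long links} (for Theorem~\ref{thm:first}). Let $d=3mp$ with $p\ge n$. View $u\in\R^d$ as a
$3m\times p$ array with columns $u_1,\dots,u_p$, still with the Euclidean norm of $\R^d$. For $i\le n$ put
\[
(Bu)_{2i-1}=\frac1{\sqrt m}\sum_{j=1}^m(u_i)_j,\qquad (Bu)_{2i}=\frac1{\sqrt m}\sum_{j=2m+1}^{3m}(u_i)_j .
\]
Let $Q$ multiply each of the $p$ columns by $m^2$ times the Laplacian of the path on $3m$ vertices.

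\textbf{Short links} (for Theorem~\ref{thm:all}). For $u\in\R^d$ put $Bu=(u_1,u_1,\dots,u_n,u_n)$ and $Q=0$.

In both cases the hard function is a rotated and rescaled copy of
\begin{equation}\label{eq:F}
F(u)=\smax_{n^2}\Big(P(Bu),\ 8n(\norm u-R_1)-n^2\Big)+\tfrac12\ip u{Qu},
\end{equation}
where $R_1$ is $n^2$ times a sufficiently large absolute constant. The radial argument makes very
large queries uninformative.

\begin{lemma}[Large gradient]\label{lem:F}
The function $F$ is $C^\infty$, nonnegative and of index at most one. It satisfies $F(0)=O(n)$,
$\norm{\hess F}=O(n^{1/4}+m^2)$ and $\norm{\grad^3F}=O(1)$. There is $R_2=O(n^2)$, with $R_2\ge2$, such that
only the radial argument in \eqref{eq:F} is active when $\norm u\ge R_2-1$. If $|(Bu)_{2n}|<1$ or
$\norm u\ge R_2$, then $\norm{\grad F(u)}>1/60$.
\end{lemma}

After a random rotation, a first-order algorithm can only combine past gradients with Gaussian vectors
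(Lemma~\ref{lem:span}). For large $p$, the Gaussian vectors and everything that $Q$ generates from them
are almost orthogonal to the first $n$ columns. So the algorithm must cross each link one coordinate at
a time, which takes $nm$ queries in total.

\subsection{Quasiconvex Functions}\label{sec:quasi}

The following lemma is the reason that such a construction cannot be quasiconvex.

\begin{lemma}[Stiffness forces convexity]\label{lem:stiff}
Let $f$ be quasiconvex with $\rho$-Lipschitz Hessian. Let $e$ be a unit vector with
$\lambda=e^\top\hess f(y)e>0$, let $s>0$, and let $D\ge f(x)-f(y)$. Suppose that
\[
\max\left\{\rho s,\ \rho\norm{x-y},\ \frac{|\ip{\grad f(x)}e|}s,\ \frac{|\ip{\grad f(y)}e|}s,\
\frac{|D|}{s^2}\right\}\le\frac\lambda{1000}.
\]
Then
\[
\ip{\grad f(y)}{x-y}\le D+\frac{2D^2}{\lambda s^2}+2\rho s^2\norm{x-y}.
\]
\end{lemma}

If the local curvature is $L$, we take $\rho s^2$ to be a small multiple of $\epsilon$. The lemma then
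replaces convexity over distances of order $L/\rho$. For comparison, the quadratic approximation in
\citet{jnj} is used over distances of order $\sqrt{\epsilon/\rho}$. We obtain the following counterpart of
their improve-or-localize principle.

\begin{lemma}[Improve or certify]\label{lem:epoch}
In the setting of Theorem~\ref{thm:quasi}, let $\norm{\grad f(x_0)}>\epsilon$. For at least one of the
values $L=2^j\sqrt{\rho\epsilon}$ with $0\le j\le\lceil\log_2\kappa\rceil$, either the epoch started at $x_0$
succeeds, or $f(x)>f(x_0)-\epsilon\uS/2$ for all $x$ with $\norm{x-x_0}\le\uS$.
\end{lemma}

An epoch costs $O(L/\sqrt{\rho\epsilon})$ queries, and a successful one gains $\Omega(\epsilon L/\rho)$. The
ratio is $O(\sqrt\rho/\epsilon^{3/2})$ for every $L$, which gives the leading term of
Theorem~\ref{thm:quasi}.

\section{Conclusions}

For small $\epsilon$, limiting the number of negative eigenvalues to any positive number leaves the
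dimension-free complexity of finding stationary points unchanged. This holds both for first-order
methods and for methods of higher order. Convexity of the sublevel sets does change the first-order
complexity, because it makes ill-conditioning and nonconvexity incompatible.

The optimal exponent for quasiconvex functions remains open. For deterministic first-order methods it
lies between $1$ and $3/2$. We also do not know whether quasiconvexity helps without a Lipschitz Hessian.
Finally, our hard functions have many flat directions, and it would be interesting to determine the
complexity when all eigenvalues but one are bounded below by a positive number.

\appendix

\section{Proof of the Chain Lemma}

We first establish the geometric properties of $G_k$, then bound its derivatives, and then deduce
Lemma~\ref{lem:chain}. Note that $a^{(k)}\ge3$ and $w_k\le V_k=O(2^k)$, where the last bound holds
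because $\sum_k(1.9/2)^k$ converges.

We use the following standard facts about log-sum-exp. The function $\Lambda_k$ is concave, and
$\grad\Lambda_k/M_k$ is a probability vector with $2^{k+1}$ entries. Moreover,
\begin{equation}\label{eq:lse}
z_k-w_k\le\Lambda_k\le z_k,\qquad
\frac{M_k}{2^{(k+1)/2}}\le\norm{\grad\Lambda_k}\le M_k,\qquad
\norm{\grad^q\Lambda_k}=O\Big(\frac{(k+1)^{q-1}M_k^q}{w_k^{q-1}}\Big)
\end{equation}
for $q=2,3$. The last bound holds because the derivatives of log-sum-exp along a unit vector are
cumulants of a random variable with values in $[-1,1]$.

\subsection{Geometry}

\begin{lemma}\label{lem:geom}
For every $k\ge0$, the function $G_k$ is nonincreasing in each coordinate, and:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $G_k$ has index at most one.
\item $G_k(x)\le V_k$ if $x\ge-3$, and $\hess G_k(x)\succeq0$ if $G_k(x)>V_k$.
\item $G_k(x)\ge-z_k(x)_+$ for all $x$, and $\hess G_k(x)\succeq0$ if $z_k(x)\ge0$.
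\item If $1\le i\le2^k$ and $|x_j|<1$ for all $j\ge2i$, then $G_k(x)=G_k(x_1,\dots,x_{2i-1},0,\dots,0)$.
\item If $x\ge-3$ and $|x_{2i-1}-x_{2i}|\le1$ for all $i$, then $\norm{\grad G_k(x)}\ge\gamma_k$, where
$\gamma_k^{-2}=1+\sum_{j<k}2^{j+1}/M_j^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is immediate from the recursion. We prove the rest by induction.

\textbf{Base case.} The only nonconvex term in $G_0$ is $-\sigma(x_2-2)$, so \eqref{eq:smax} gives (a).
We have $G_0(-3,-3)=8$. The second argument is at most $1$, so it is inactive when $G_0>8$. This gives (b).
The two arguments are at least $-(x_1-5)_+$ and $-(x_2-3)_+$ respectively, and both have zero Hessian when
$x_2\ge3$. This gives (c). Since $\sigma(x_2-2)=0$ for $x_2\le1$, (d) holds. If $|x_1-x_2|\le1$, the second
argument is at most $3-x_2\le4-x_1$, so it is inactive and $\grad G_0=(-1,0)$. This gives (e).

\textbf{Properties of $H_k$.} Assume (a)--(e) for $k$, and drop the subscript $k$. Differentiating
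\eqref{eq:H} twice and discarding positive semidefinite terms gives
\[
\hess H\succeq\sigma_w'(G+4w)\,\hess G-\sigma_w''(\Lambda-w)\,\grad\Lambda\grad\Lambda^\top .
\]
If $\Lambda\le0$, the second term vanishes. If $\Lambda>0$, then $z>0$, and the first term is positive
semidefinite by (c). Hence $H$ has index at most one. Next, both terms of
\[
\grad H=\sigma_w'(G+4w)\grad G-\sigma_w'(\Lambda-w)\grad\Lambda
\]
are nonpositive vectors, so $\norm{\grad H}$ is at least the norm of either one. We obtain
\begin{align}
\Lambda(x)\ge2w\quad&\Longrightarrow\quad \hess H(x)\succeq0\ \text{ and }\ \norm{\grad H(x)}\ge M2^{-(k+1)/2},
\label{eq:ramp}\\
\Lambda(x)<2w\quad&\Longrightarrow\quad H(x)\ge V+w\ \text{ and }\ \norm{\grad H(x)}\ge\norm{\grad G(x)}.
\label{eq:high}
\end{align}
For \eqref{eq:high}, note that $\sigma_w(\Lambda-w)\le w$. Also $z<3w$, so (c) gives $G>-3w$ and therefore
$\sigma_w'(G+4w)=1$.

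We now verify the claims for $G_{k+1}(x,y)$.

\textbf{(a)} By \eqref{eq:smax}, we only need to consider the case where both arguments are active and
$\hess H(x)\not\succeq0$. Then \eqref{eq:ramp} and \eqref{eq:high} give $H(x)\ge V+w$. Since $G(y)$ is active,
$G(y)>V$, and $\hess G(y)\succeq0$ by (b). So the index is at most one.

\textbf{(b)} If $x,y\ge-3$, both arguments are at most $2V+6w$, so $G_{k+1}\le2V+7w=V_{k+1}$. Now let
$G_{k+1}>V_{k+1}$. Every active argument then exceeds $2V+6w$. If $G(y)$ is active, (b) gives
$\hess G(y)\succeq0$. If $H(x)$ is active, then $\sigma_w(G(x)+4w)>V+4w$, so $G(x)>V$. By (b),
$\hess G(x)\succeq0$ and some $x_j<-3$. The latter gives $\Lambda(x)<0$, and so $\hess H(x)\succeq0$.

\textbf{(c)} Put $z'=z(x)-V-2w$, so that $z_{k+1}(x,y)=1.5\min\{z',z(y)\}$. Since
$\sigma_w(\Lambda-w)\le\Lambda_+\le z_+$, we have $H(x)\ge V+2w-z(x)_+\ge-z'_+$. Therefore
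\[
G_{k+1}\ge\max\{-z'_+,-z(y)_+\}\ge-(z_{k+1})_+ .
\]
If $z_{k+1}\ge0$, then $z(y)\ge0$ and $\Lambda(x)\ge V+w\ge2w$. Both arguments then have positive
semidefinite Hessians, by (c) and \eqref{eq:ramp}.

\textbf{(d)} If stage $i$ lies in the second half, apply (d) to $G(y)$. Otherwise the last coordinate of
$x$ is below $1$. Then $\Lambda(x)\le z(x)<0$ and $G(x)\ge0$, so $H(x)=G(x)+V+6w$. Also $y\ge-3$, so
$G(y)\le V$. Hence $G_{k+1}(x,y)=G(x)+V+6w$ on the whole set in question, and we apply (d) to $G(x)$.

\textbf{(e)} If $\Lambda(x)<2w$, then $H(x)\ge V+w\ge G(y)+w$. Only $H$ is active, and \eqref{eq:high} gives
$\norm{\grad G_{k+1}}\ge\gamma_k\ge\gamma_{k+1}$. Otherwise \eqref{eq:ramp} applies. The two arguments depend
on separate variables, so
\[
\norm{\grad G_{k+1}}^2\ge\min_{\omega}\Big\{\omega^2\frac{M^2}{2^{k+1}}+(1-\omega)^2\gamma_k^2\Big\}
=\Big(\frac{2^{k+1}}{M^2}+\gamma_k^{-2}\Big)^{-1}=\gamma_{k+1}^2 .\qedhere
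\]
\end{proof}

\subsection{Derivatives}

Write $|A|_q=\sup_x\norm{\grad^qA(x)}$ and $[A]=\sup_x|\ip{\grad A(x)}x-A(x)|$. For two functions $A,B$, let
$b_q=\max\{|A|_q,|B|_q\}$ and $S=\smax_w(A,B)$. The chain rule gives
\begin{equation}\label{eq:rule}
|S|_1\le b_1,\qquad |S|_2\le b_2+O\Big(\frac{b_1^2}w\Big),\qquad
|S|_3\le b_3+O\Big(\frac{b_1b_2}w+\frac{b_1^3}{w^2}\Big).
\end{equation}
The coefficient of $b_q$ in the bound on $|S|_q$ is exactly one, because the top-order term is the convex
combination $\omega\grad^qA+(1-\omega)\grad^qB$. Likewise $[S]\le\max\{[A],[B]\}+O(w)$, because
$|s\sigma_w'(s)-\sigma_w(s)|=O(w)$. These rules also cover $\sigma_w(A)=\smax_w(A,0)$.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Nonnegativity, smoothness and monotonicity are clear. Part (i) follows from Lemma~\ref{lem:geom}(a),
since $\sigma_w$ is convex and nondecreasing and the penalty is convex. Part (iii) follows from
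Lemma~\ref{lem:geom}(d), since $\sigma(-x_j-2)=0$ for $x_j\ge-1$.

For (iv), all terms of $\grad P$ are nonpositive vectors, so they cannot cancel. If some $x_j<-3$, the
penalty alone gives $\norm{\grad P}\ge1$. Otherwise Lemma~\ref{lem:geom}(e) applies. Since $x_{2n}<1$,
Lemma~\ref{lem:geom}(c) gives $G_k\ge0$, so $\sigma_{w_k}'(G_k+w_k)=1$ and $\norm{\grad P}\ge\gamma_k$. Finally,
$\gamma_k^{-2}\le1+2\sum_{j\ge0}(8/9)^j=19<25$.

For (ii), apply \eqref{eq:lse} and \eqref{eq:rule} to the recursion. First,
$|G_{k+1}|_1\le|G_k|_1+M_k$ and $|G_0|_1\le1$, so $|G_k|_1\le2M_k$. Second,
\[
|G_{k+1}|_2\le|G_k|_2+O\big((k+1)M_k^2/w_k\big).
\]
Since $1<2.25/1.9<2^{1/4}$, this gives $|G_k|_2=O((k+1)M_k^2/w_k)=O(2^{k/4})$. Third,
\[
|G_{k+1}|_3\le|G_k|_3+O\big((k+1)^2M_k^3/w_k^2\big).
\]
Since $M_k^3/w_k^2=(3.375/3.61)^k$, the increments are summable and $|G_k|_3=O(1)$. Last,
$[\Lambda_k]\le M_k\max_ja^{(k)}_j+w_k=O(4^k)$. Hence $[G_{k+1}]\le[G_k]+O(4^k)$, and $[G_k]=O(4^k)$.

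The outer $\sigma_{w_k}$ in $P$ preserves these bounds, by \eqref{eq:rule}. The penalty is separable. It adds at
most $\sqrt{2n}$ to $|P|_1$, $O(1)$ to $|P|_2$ and $|P|_3$, and $O(n)$ to $[P]$. Thus
$\ip{\grad P(x)}x\ge P(x)-[P]\ge-O(n^2)$. Finally $P(0)\le V_k+w_k=O(n)$.
\end{proof}

\section{Proof of Main Results}

\subsection{Common setup for the lower bounds}\label{sec:setup}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
For both kinds of links, $\norm B\le\sqrt2$ and $0\preceq Q\preceq4m^2I$. Since $P\ge0$, the radial argument
is inactive for $\norm u\le R_1$. So $F$ is smooth and nonnegative, and $F(0)=P(0)$. For $\norm u\ge R_1$, the
radial argument has a positive semidefinite Hessian, a gradient of norm $8n$, and second and third derivatives
of norm $O(1)$. The claims on the index and the derivatives now follow from \eqref{eq:smax}, \eqref{eq:rule}
and Lemma~\ref{lem:chain}. The radius $R_2$ exists because $P(Bu)\le P(0)+6n\norm u$. For $\norm u\ge R_2$ we have
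$\ip{\grad F(u)}u\ge8n\norm u$, so the gradient is large there.

We next claim that for every $u$ and every vector $q\le0$, the vector $r=B^\top q+Qu$ satisfies
\begin{equation}\label{eq:link}
\norm q\le\sqrt3\norm r,\qquad |(Bu)_{2i-1}-(Bu)_{2i}|\le4\norm r\quad\text{for all }i.
\end{equation}
This is clear for short links. For long links, the inner product of the $i$th column of $r$ with the unit vector
$\mathbf 1/\sqrt{3m}$ is $(q_{2i-1}+q_{2i})/\sqrt3$. The two entries have the same sign, which gives the first
inequality. Since $B^\top$ is an isometry, $\norm{Qu}\le(1+\sqrt3)\norm r$. On a column, the kernel of $Q$ consists
of the constants, and its smallest nonzero eigenvalue is $4m^2\sin^2(\pi/(6m))\ge1$. The difference
$(Bu)_{2i-1}-(Bu)_{2i}$ is the inner product of $u_i$ with a vector of norm $\sqrt2$ orthogonal to $\mathbf 1$. It is
therefore at most $\sqrt2\norm{Qu}\le4\norm r$ in absolute value.

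Now suppose that $|(Bu)_{2n}|<1$ and $\norm{\grad F(u)}\le1/60$. Write
\[
\grad F(u)=r+8n(1-\omega)\frac u{\norm u},\qquad r=\omega B^\top\grad P(Bu)+Qu,
\]
where the radial term is absent if $\omega=1$. If $\omega<1$, then $\norm u>R_1$. By Lemma~\ref{lem:chain}(ii) and the
choice of $R_1$, we then have $\ip ru\ge-\norm u/60$. Taking the inner product of $\grad F(u)$ with $u/\norm u$ gives
$8n(1-\omega)\le1/30$. So in all cases $\omega\ge1/2$ and $\norm r\le1/20$. By \eqref{eq:link}, each input is within
$1$ of its output, and $\norm{\grad P(Bu)}\le\sqrt3/10<1/5$. This contradicts Lemma~\ref{lem:chain}(iv).
\end{proof}

\noindent\textbf{Scaling.} Let $C$ be an absolute constant with $F(0)\le Cn$, $|F|_2\le C(n^{1/4}+m^2)$ and
$|F|_3\le C$. For a Haar-distributed orthogonal matrix $U$, define
\[
f(x)=60\epsilon h\,F(U^\top x/h),\qquad h=\sqrt{60C\epsilon/\rho}.
\]
Then $f$ has index at most one and a $\rho$-Lipschitz Hessian. Its initial gap is $O(n\epsilon^{3/2}/\sqrt\rho)$,
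and its gradient is $O(\sqrt{\rho\epsilon}\,(n^{1/4}+m^2))$-Lipschitz. Condition~\eqref{eq:regime} says that
$N\ge c_0^{-3/2}$ and $\kappa\ge c_0^{-1/8}N^{1/4}$. So for small $c_0$ we can choose a power of two $n=\Theta(N)$ and
an integer $m=\Theta(\sqrt\kappa)$, with constants independent of $c_0$, such that $f\in\F(\ell,\rho,\Delta)$.

The scaling is known to the algorithm. It therefore suffices to consider queries $x_1,x_2,\dots$ to
$x\mapsto F(U^\top x)$. Write $u^{(t)}=U^\top x_t$. We must show that, with probability at least $1-\delta$,
$\|\grad F(u^{(t)})\|>1/60$ for all $t\le nm$ in Theorem~\ref{thm:first}, and for all $t\le n$ in
Theorem~\ref{thm:all}.

\subsection{Proof of Theorem~\ref{thm:first}}

Use long links and let $T=nm$. By Lemma~\ref{lem:span}, there are independent standard Gaussian arrays
$\xi_1,\dots,\xi_T$ such that
\begin{equation}\label{eq:span}
u^{(t)}\in\spn\big\{\xi_1,\dots,\xi_t,\ \grad F(u^{(1)}),\dots,\grad F(u^{(t-1)})\big\}.
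\end{equation}
Let $Z\subseteq\R^p$ be the span of their $3mT$ rows. Let $\mathcal Z$ be the space of arrays with all rows in $Z$. It
contains every $\xi_t$. It is also invariant under $Q$, because $Q$ forms linear combinations of rows.

Let $\Pi$ be the projection onto the first $n$ columns. The law of $Z$ is rotation invariant. So the squared norms of
the projections onto $Z$ of the first $n$ basis vectors of $\R^p$ have expected sum at most $3mTn/p$. By Markov's
inequality, for some $p=O(m^2n^6/\delta)$ the following holds with probability at least $1-\delta$:
\begin{equation}\label{eq:good}
\norm{\Pi\zeta}\le\frac{\norm\zeta}{4R_2}\qquad\text{for all }\zeta\in\mathcal Z .
\end{equation}
Assume that it does.

For $t=(i-1)m+j$ with $1\le i\le n$ and $0\le j<m$, let $X_t$ be the space of arrays supported on the first $i-1$
columns and the first $m+j$ entries of column $i$. Let $X_T$ be the range of $\Pi$. These spaces increase with $t$,
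and $QX_t\subseteq X_{t+1}$. We claim that for $0\le t<T$,
\begin{equation}\label{eq:step}
u\in X_t+\mathcal Z\quad\Longrightarrow\quad
\grad F(u)\in X_{t+1}+\mathcal Z\ \text{ and }\ \norm{\grad F(u)}>1/60 .
\end{equation}
Both $u$ and $Qu$ lie in $X_{t+1}+\mathcal Z$. If $\norm u\ge R_2$, the gradient is a combination of these two vectors,
and it is large by Lemma~\ref{lem:F}.

Otherwise write $u=u'+\zeta$ with $u'\in X_t$ and $\zeta\in\mathcal Z$. Then
$R_2>\norm{(I-\Pi)u}=\norm{(I-\Pi)\zeta}\ge\norm\zeta/2$, so $\norm{\Pi\zeta}<1$ by \eqref{eq:good}. For $l\ge2i$ we have
$(Bu')_l=0$, and hence $|(Bu)_l|<1$. Lemma~\ref{lem:F} shows that the gradient is large. By
Lemma~\ref{lem:chain}(iii), $\grad P(Bu)$ is supported on the first $2i-1$ coordinates, so $B^\top\grad P(Bu)\in X_t$.
Since $\grad F(u)$ is a combination of this vector, $u$ and $Qu$, the claim follows.

By \eqref{eq:span}, \eqref{eq:step} and induction, $u^{(t)}\in X_{t-1}+\mathcal Z$ and $\|\grad F(u^{(t)})\|>1/60$ for
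all $t\le T$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

This is the usual random rotation argument \citep{ws17,cdhs1}. Use short links. Let $F_t$ be defined like $F$, but
with $u_{t+1},\dots,u_n$ replaced by zero inside $P(Bu)$. The function $x\mapsto F_t(U^\top x)$ depends only on the
first $t$ columns $U_1,\dots,U_t$ of $U$.

Consider a modified run in which query $t$ is answered using $F_t$. In this run, $x_t$ is determined by the seed and
$U_1,\dots,U_{t-1}$. Conditionally on these, $\ip{U_j}{x_t}^2$ has mean at most $\norm{x_t}^2/(d-n)$ for $t\le j\le n$.
By Markov's inequality and a union bound, for some $d=O(n^6/\delta)$, with probability at least $1-\delta$,
\[
|\ip{U_j}{x_t}|\le\norm{x_t}/R_2\qquad\text{for all }1\le t\le j\le n .
\]
Assume this event. If $\norm{x_t}<R_2$, then $|u^{(t)}_j|<1$ for $t\le j\le n$, so $F=F_t$ near $u^{(t)}$ by
Lemma~\ref{lem:chain}(iii). If $\norm{x_t}\ge R_2$, both functions equal the radial argument near $u^{(t)}$, because the
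bound $P(0)+6n\norm u$ also holds for the first argument of $F_t$. So the modified run coincides with the true run. In
both cases Lemma~\ref{lem:F} gives $\|\grad F(u^{(t)})\|>1/60$. \qed

\subsection{Proofs for quasiconvex functions}

\begin{proof}[Proof of Lemma~\ref{lem:stiff}]
Put $v=x-y$, $\phi(\tau)=f(y+\tau e)$, and
\[
A=D+\rho s^2\norm v,\qquad b=\ip{\grad f(x)-\grad f(y)}e .
\]
The hypotheses give $|A|\le0.002\lambda s^2$ and $|b|\le0.002\lambda s$. For $0\le\tau\le1.1s$, they also give
\[
|\phi''(\tau)-\lambda|\le0.0011\lambda,\qquad |\phi'(\tau)-\lambda\tau|\le0.003\lambda s .
\]
The function $\tau\mapsto f(x+\tau e)-\phi(\tau)$ has second derivative at most $\rho\norm v$. So on the same interval,
\[
f(x+\tau e)\le\psi(\tau):=\phi(\tau)+A+b\tau .
\]
We have $|\psi(s)-\phi(s)|\le0.004\lambda s^2$, and $\psi'\ge0.89\lambda s$ on $[0.9s,1.1s]$. Hence there is $h$ with
$|h|\le0.005s$ and $\psi(s+h)=\phi(s)$, that is,
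\begin{equation}\label{eq:cross}
\phi(s+h)-\phi(s)=-A-b(s+h).
\end{equation}
Then $f(x+(s+h)e)\le f(y+se)$. By \eqref{eq:qc}, Taylor's theorem and \eqref{eq:cross},
\[
\ip{\grad f(y+se)}v\le-\phi'(s)h\le A+bs+bh+0.51\lambda h^2 .
\]
By the mean value theorem, the left side of \eqref{eq:cross} equals $\mu h$ for some $\mu\ge0.99\lambda s$. Thus
$b=-(A+\mu h)/(s+h)$, and
\[
bh+0.51\lambda h^2\le\frac{1.01|A||h|}s-0.47\lambda h^2\le\frac{A^2}{\lambda s^2}.
\]
We conclude that $\ip{\grad f(y+se)}v\le A+bs+A^2/(\lambda s^2)$.

The same inequality holds for $-e$, with $b$ replaced by $-b$. The average of $\grad f(y+se)$ and $\grad f(y-se)$ is
within $\rho s^2/2$ of $\grad f(y)$. Averaging the two inequalities therefore gives
\[
\ip{\grad f(y)}v\le D+\tfrac32\rho s^2\norm v+\frac{2D^2+2\rho^2s^4\norm v^2}{\lambda s^2}.
\]
The lemma follows from $\rho\norm v\le\lambda/1000$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
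Normalize $f(x_0)=0$, and put $g_0=\grad f(x_0)$ and $L^*=\max\{\|\hess f(x_0)\|,\sqrt{\rho\norm{g_0}}\}$. Let $L$ be the
smallest candidate that is at least $\min\{\ell,L^*\}$. This minimum is at least $\sqrt{\rho\epsilon}$, so
$\|\hess f(x_0)\|\le L\le2L^*$.

Suppose that both alternatives fail for this $L$. Then $f(x_t)>-\uE$ for all $t\le\uT$, and some $x^*$ within distance
$\uS$ of $x_0$ has $f(x^*)\le-200\uE$. We will reach a contradiction. We use $\uE=L\uM^2$ throughout.

\textbf{Step 1: there is a stiff direction.} Either $L\ge\ell$ or $\rho\eta\norm{g_0}\le L/4$. In both cases
$\|\hess f\|\le2L$ along the first step, so $f(x_1)\le-3\norm{g_0}^2/(16L)$. Hence $\epsilon<\norm{g_0}<3L\uM$. Since
$\uM^2=\epsilon\uS/(400L)$, it follows that
\[
\uM\le\uS/100,\qquad \uS\le\uT\uM\le1.01\uS,\qquad \norm{g_0}\le0.03L\uS .
\]
In particular $\sqrt{2\rho\norm{g_0}}<L/2$. So $\|\hess f(x_0)\|=L^*\ge L/2$, while Lemma~\ref{lem:curv} gives
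$\lambda_{\min}(\hess f(x_0))>-L/2$. Thus some unit vector $e$ has $e^\top\hess f(x_0)e\ge L/2$. On the ball $\mathcal B$ of
radius $10\uS$ around $x_0$, we then have $\|\hess f\|\le2L$ and $e^\top\hess f\,e\ge L/3$.

Take $s=10^5\uM$ in Lemma~\ref{lem:stiff}. Then $\rho s\le10^{-8}L$, $\rho s^2=\uE/(10\uS)$ and $\lambda s^2\ge3\cdot10^9\uE$.
Let $x,y\in\mathcal B$ be points at which $|\ip{\grad f}e|\le10L\uM$, and let $D\ge f(x)-f(y)$ with $|D|\le200\uE$. All
hypotheses of the lemma hold, and it gives
\begin{equation}\label{eq:near}
\ip{\grad f(y)}{x-y}\le D+10^{-9}\frac{D^2}{\uE}+\frac{\uE}{5\uS}\norm{x-y}.
\end{equation}

\textbf{Step 2: the Hamiltonian barely increases.} Let $E_t=f(x_t)+\norm{v_t}^2/(2\eta)$ and $g_t=\grad f(y_t)$. We show by
induction that $E_t\le t\uE/\uT$ for $t\le\uT$. Since $f(x_t)>-\uE$, this bound implies $\norm{v_t}\le\uM$ and $f(x_t)\le\uE$.

We have $E_0=0$. Suppose that the bound holds up to time $t<\uT$. Then $x_t$ and $y_t$ are within $1.01\uS$ of $x_0$. So
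$\norm{g_t}\le3L\uS$, and $x_{t+1}\in\mathcal B$. Put $r_t=f(y_t)-f(x_t)-\ip{g_t}{v_t}$. Smoothness on $\mathcal B$ gives
$|r_t|\le\uE$ and
\begin{equation}\label{eq:descent}
-\uE<f(x_{t+1})\le f(y_t)-\tfrac34\eta\norm{g_t}^2\le2\uE+\uM\norm{g_t}-\tfrac3{16L}\norm{g_t}^2 .
\end{equation}
Therefore $\norm{g_t}\le8L\uM$ and $\norm{\grad f(x_t)}\le10L\uM$. We may apply \eqref{eq:near} to $x=x_t$ and $y=y_t$, with
$D=-r_t-\ip{g_t}{v_t}$, which satisfies $|D|\le9\uE$. This gives
\[
r_t\le2\cdot10^{-9}\Big(|r_t|+\frac{\norm{g_t}^2}L\Big)+\frac{\uE\uM}{5\uS},
\qquad\text{and so}\qquad r_t\le\frac\eta4\norm{g_t}^2+\frac{\uE}{\uT}.
\]
Since $v_{t+1}=v_t-\eta g_t$, the middle inequality of \eqref{eq:descent} yields
\[
E_{t+1}\le E_t+r_t-\frac\eta4\norm{g_t}^2\le E_t+\frac{\uE}{\uT}.
\]

\textbf{Step 3: momentum must build up.} We have $|\ip{\grad f(x^*)}e|\le2.03L\uS$, and the curvature along $e$ is at
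least $L/3$. Moving downhill from $x^*$ along $\pm e$ for a distance of at most $7\uS$, we reach a point $z$ with
\[
\ip{\grad f(z)}e=0,\qquad f(z)\le-200\uE,\qquad \norm{z-x_0}\le8\uS .
\]
By \eqref{eq:descent}, $f(y_t)>-\uE$. So \eqref{eq:near} with $D=-199\uE$ gives $\ip{g_t}{y_t-z}\ge196\uE$ for all $t<\uT$.

Let $J_t=\ip{v_t}{z-x_t}$. Using $y_t-x_{t+1}=v_t-v_{t+1}$, we find
\[
J_{t+1}-J_t=\eta\ip{g_t}{y_t-z}-\norm{v_t}^2+\ip{v_{t+1}}{v_t-v_{t+1}}\ge49\uM^2-3\uM^2 .
\]
Since $J_0=0$, we get $J_{\uT}\ge46\uT\uM^2\ge46\uM\uS$. On the other hand,
$J_{\uT}\le\norm{v_{\uT}}\norm{z-x_{\uT}}\le10\uM\uS$. This is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Epoch $j$ has length $\uT=\lceil20\sqrt c\,2^j\rceil$. A pass through the loop over $j$ that ends with a success at $j$
therefore uses $O(2^j)$ queries. It lowers $f$ by at least $\uE=\Omega(2^j\epsilon^{3/2}/\sqrt\rho)$. All such passes together
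use $O(N)$ queries.

At most one pass has no success, and it uses $O(\kappa)$ queries. For the point $x$ of that pass, Lemma~\ref{lem:epoch} gives a
radius $\uS\le2c\ell/\rho$ such that $f>f(x)-\epsilon\uS/2$ within distance $\uS$ of $x$. Consider the polygonal path of the gradient
steps in line~\ref{line:gd}. For $0\le\tau\le1/\ell$ we have $f(y-\tau\grad f(y))\le f(y)-\tau\norm{\grad f(y)}^2/2$. So every initial
piece of the path lowers $f$ by at least $\epsilon/2$ times its length, and the whole path must be shorter than $\uS$. Each step is
longer than $\epsilon/\ell$. There are thus at most $\uS\ell/\epsilon=O(\kappa^2)$ steps, and the total is $O(N+\kappa^2)$ queries.

The claim about second-order stationarity follows from Lemma~\ref{lem:curv}.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma is a quantitative form of the classical second-order condition for quasiconvexity.

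\begin{lemma}\label{lem:curv}
Let $f$ be quasiconvex with $\rho$-Lipschitz Hessian. For every $x$ and every unit vector $v$,
\[
v^\top\hess f(x)v\ge-\sqrt{2\rho\,|\ip{\grad f(x)}v|}.
\]
In particular, $f$ has index at most one, and $\lambda_{\min}(\hess f(x))\ge-\sqrt{2\rho\norm{\grad f(x)}}$.
\end{lemma}

\begin{proof}
Let $\phi(t)=f(x+tv)$, and suppose that $\phi''(0)=-\gamma$ with $\gamma>\sqrt{2\rho|\phi'(0)|}$. At $t=\gamma/\rho$ we get
$\phi'(t)\le|\phi'(0)|-\gamma^2/(2\rho)<0$, and similarly $\phi'(-t)>0$. Then \eqref{eq:qc} fails when $y$ is the higher of
the two points $x\pm tv$. This proves the inequality. It shows that the Hessian is positive semidefinite on the orthogonal
complement of the gradient, which bounds the index.
\end{proof}

The second lemma is a standard consequence of rotation invariance. A closely related reduction for matrix-vector queries
appears in \citet{chewi}.

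\begin{lemma}\label{lem:span}
Let $F:\R^d\to\R$ be differentiable, let $U$ be Haar-distributed, and let $2T\le d$. Let $x_1,\dots,x_T$ be the queries of a
randomized first-order algorithm to $x\mapsto F(U^\top x)$, and put $g_t=\grad F(U^\top x_t)$. On an enlarged probability space,
there are independent standard Gaussian vectors $\xi_1,\dots,\xi_T$ such that, almost surely,
$U^\top x_t\in\spn\{\xi_1,\dots,\xi_t,g_1,\dots,g_{t-1}\}$ for all $t$.
\end{lemma}

\begin{proof}
Condition on the seed. We reveal $U$ gradually. At each moment we know a subspace $W$ and the restriction of $U$ to $W$.
Conditionally on everything revealed, $U$ is uniform among the orthogonal maps with that restriction. This property is preserved
if we reveal the image or the preimage of a known vector and enlarge $W$ accordingly.

Before step $t$, let $W=\spn\{\xi_s,g_s:s<t\}$, and suppose that all earlier answers are known. Then $x_t$ is known. Choose a
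unit vector $v\perp UW$ with $x_t\in UW+\R v$. Reveal $U^\top v$, which is uniform on the unit sphere of $W^\perp$. Put
$\xi_t=\chi U^\top v+\xi'$, where $\chi$ is a fresh chi variable with $\dim W^\perp$ degrees of freedom and $\xi'$ is a fresh
standard Gaussian vector in $W$. Conditionally on the past, $\xi_t$ is standard Gaussian in $\R^d$, so it is independent of
$\xi_1,\dots,\xi_{t-1}$. Also $U^\top x_t\in W+\R\xi_t$.

Now $U^\top x_t$ is known, and hence so are the function value and $g_t$. Revealing $Ug_t$ completes the answer to query $t$,
and enlarges the known subspace to $\spn\{\xi_s,g_s:s\le t\}$.
\end{proof}

\end{document}
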